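\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amssymb,amsmath}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\RR}{\mathsf{R}}
\newcommand{\jet}{\mathbf{j}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}
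\newcommand{\diam}{\operatorname{diam}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title[Least energy of smooth feedbacks in linear control systems]{On the least energy of smooth feedbacks realising a diffeomorphism in linear control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a non-autonomous linear control system on $\R^d$ with smooth coefficients which satisfies a Kalman-type rank condition at the initial and at the final time. Given an orientation preserving diffeomorphism $\phi$ and a probability measure $\mu$ on a closed ball, we study the infimum of the $L^p$ energy, $1<p<\infty$, among smooth feedbacks whose flow equals $\phi$ on this ball. For $d\geq3$ we show that it is the static cost of the plan $(\id,\phi)_\sharp\mu$, even with a single input and however the optimal trajectories cross. This follows from a strong approximation theorem for families of open-loop controls, and it gives a Benamou--Brenier formula with smooth feedbacks. For $d=2$ and every such system the identity fails for some $\phi$. For fully actuated planar systems and non-atomic $\mu$ we identify the infimum as a many-particle limit of control problems with a braid constraint.
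\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The formula of Benamou and Brenier \cite{BB00} expresses the optimal transport cost between two measures as the least kinetic energy of a fluid which carries one to the other. In the language of control theory, it compares two ways of steering a population. In the static problem every particle is given its own open-loop control. In the dynamic problem all particles obey one feedback law, which sees only the time and the current state.

This equivalence is now known for large classes of control systems \cite{CGP17,ELLO23,Ela25,EJM25}. In these results the feedback is only a Borel function, and only the terminal distribution is prescribed. The control problem put forward by Brockett \cite{Bro07} is more demanding on both counts. There the feedback should generate a classical flow, and this flow should bring each particle $x$ to an assigned destination $\phi(x)$. The cheapest trajectories from $x$ to $\phi(x)$ will in general cross one another, while the trajectories of a smooth feedback cannot. In this paper we determine what this restriction costs.

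\subsection*{The setting and the main results}

Let $T>0$, $d\geq2$, $1\leq n\leq d$ and $1<p<\infty$. As in the work of Einav, Jiang and M\'esz\'aros \cite{EJM25}, we consider
\begin{equation}\label{eq:system}
\gamma'(t)=M(t)\gamma(t)+N(t)\alpha(t),\qquad t\in(0,T),
\end{equation}
with state $\gamma(t)\in\R^d$ and control $\alpha(t)\in\R^n$, together with the cost
$$
c_p(x,y):=\inf\left\{\int_0^T|\alpha(t)|^p\dd t:\ (\gamma,\alpha)\text{ solves \eqref{eq:system}},\ \gamma(0)=x,\ \gamma(T)=y\right\}.
$$

\begin{assumption}\label{asmp}
The matrices $M$ and $N$ are of class $C^\infty$ on $[0,T]$. Set $P_0:=N$ and $P_{k+1}:=P_k'-MP_k$. Both for $t=0$ and for $t=T$, the columns of the matrices $P_k(t)$, $k\geq0$, span $\R^d$.
\end{assumption}

For constant coefficients this is the Kalman rank condition. The condition at $t=0$, which is not needed in \cite{EJM25}, cannot be omitted here (see Remark \ref{rem:initial}).

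For $u\in C_c^\infty([0,T]\times\R^d;\R^n)$ let $X^u_t$ be the flow of $x'=M(t)x+N(t)u(t,x)$, and let
$$a_u(t,x):=u(t,X^u_t(x))$$
be the control received by the particle which starts at $x$. Throughout, $K\subset\R^d$ is a closed ball, $\mu\in\PP(K)$ is a Borel probability measure on $K$, and $\phi$ is an orientation preserving $C^\infty$ diffeomorphism of $\R^d$. The \emph{smooth dynamic} problem is
\begin{equation}\label{eq:smooth}
\Sm_p(\phi,\mu):=\inf\left\{\int_K\int_0^T|a_u(t,x)|^p\,\dd t\,\dd\mu(x):\ u\in C^\infty_c([0,T]\times\R^d;\R^n),\ X^u_T=\phi\text{ on }K\right\},
\end{equation}
with $\inf\emptyset=+\infty$. The energy in \eqref{eq:smooth} is the Benamou--Brenier functional $\int_0^T\int|u|^p\,\dd\rho_t\,\dd t$ of the curve $\rho_t=(X^u_t)_\sharp\mu$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $d\geq3$ and let Assumption \ref{asmp} hold. Then, for all $K$, $\mu$ and $\phi$ as above,
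$$
\Sm_p(\phi,\mu)=\int_K c_p(x,\phi(x))\,\dd\mu(x).
$$
\end{theorem}

The map $\phi$ need not be optimal, monotone or close to the uncontrolled flow, and the system may have a single input. The infimum is in general not attained. For instance, if $\gamma'=\alpha$ in $\R^3$ and $\phi(x)=(-x_1,-x_2,x_3)$, all the optimal trajectories lie on one line at time $T/2$.

Theorem \ref{thm:main} follows from an approximation result in which optimality plays no role.

\begin{theorem}\label{thm:density}
Let $d\geq3$ and let Assumption \ref{asmp} hold. Let $\alpha\in L^p([0,T]\times K,\dd t\otimes\mu;\R^n)$ be such that $\alpha(\cdot,x)$ steers \eqref{eq:system} from $x$ to $\phi(x)$ for $\mu$-a.e.\ $x$. Then for every $\varepsilon>0$ there is $u\in C_c^\infty([0,T]\times\R^d;\R^n)$ such that
$$
X^u_T=\phi\ \text{ on }K\qquad\text{and}\qquad\norm{a_u-\alpha}_{L^p(\dd t\otimes\mu)}\leq\varepsilon .
$$
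\end{theorem}

For smooth data we deduce that the dynamic problem of \cite{EJM25} has no Lavrentiev gap. No convexity of the supports, and no regularity of the optimal map, is required.

\begin{corollary}\label{cor:bb}
Let $d\geq3$ and let Assumption \ref{asmp} hold. Let $\Omega_0,\Omega_1$ be images of the closed unit ball under diffeomorphisms of $\R^d$, and let $\mu\in\PP(\Omega_0)$, $\nu\in\PP(\Omega_1)$ have densities which are smooth and positive up to the boundary. Then
$$
\min_{\pi\in\Pi(\mu,\nu)}\int c_p\,\dd\pi=\inf\left\{\int_0^T\!\!\int_{\R^d}|u|^p\,\dd\rho_t\,\dd t:\ u\in C_c^\infty,\ \rho_t=(X^u_t)_\sharp\mu,\ \rho_T=\nu\right\},
$$
where $\Pi(\mu,\nu)$ is the set of transport plans.
\end{corollary}

In the plane, $\phi$ records how the particles wind around each other. Given distinct points $x_1,\dots,x_k\in\R^d$, a \emph{braid} is a family of solutions $(\gamma_i,\alpha_i)_{i\leq k}$ of \eqref{eq:system} such that $\gamma_i(0)=x_i$, $\gamma_i(T)=\phi(x_i)$, and $\gamma_i(t)\neq\gamma_j(t)$ for all $t$ and $i\neq j$. It defines a path in the space of $k$-tuples of distinct points. We call the braid \emph{compatible} if this path is homotopic, with fixed end points, to $t\mapsto(\phi_t(x_i))_{i\leq k}$ for some smooth isotopy $(\phi_t)_{t\in[0,T]}$ of $\R^d$ from $\id$ to $\phi$. We set
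$$
c_{p,k}^\phi(x_1,\dots,x_k):=\inf\left\{\frac1k\sum_{i=1}^k\int_0^T|\alpha_i(t)|^p\dd t:\ (\gamma_i,\alpha_i)_{i\leq k}\text{ is a compatible braid}\right\}.
$$

\begin{theorem}\label{thm:plane}
Let $d=2$ and let Assumption \ref{asmp} hold.
\begin{enumerate}[(i)]
\item Let $\mu$ be the uniform measure on the closed unit disc $K$. There are orientation preserving diffeomorphisms $\phi_j$ such that $\int c_p(x,\phi_j(x))\,\dd\mu(x)\to0$ and $\inf_j\Sm_p(\phi_j,\mu)>0$.
\item Suppose that $n=2$ and that $N(t)$ is invertible for all $t\in[0,T]$. Then, for all $K$ and $\phi$ and every non-atomic $\mu\in\PP(K)$,
$$
\Sm_p(\phi,\mu)=\lim_{k\to\infty}\int_{K^k}c^\phi_{p,k}\,\dd\mu^{\otimes k}.
$$
\end{enumerate}
\end{theorem}

The term $k=1$ of this sequence is the static cost. We do not determine $\Sm_p$ when $d=2$ and $n=1$.

\subsection*{Earlier work related to these results}

\begin{itemize}
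\item The equivalence of static and dynamic transport for linear systems is studied in \cite{CGP17} for $p=2$ and is proved in \cite{EJM25} for all $p>1$. Control-affine systems are treated in \cite{ELLO23,Ela25}. Optimal maps and displacement interpolation for linear-quadratic costs are the subject of \cite{HPR11,RS26}, and the kinetic case is developed in \cite{BMQ25}. In these works the coupling is optimised rather than prescribed.
\item Brockett \cite{Bro07} asked which diffeomorphisms a linear system can realise by feedback. Raginsky \cite{Rag24} showed that, for $p=2$, the optimal open-loop controls can be written as a feedback when $\phi$ is monotone in suitable coordinates. Abdelgalil and Georgiou \cite{AG24} realised every linear map of positive determinant in arbitrary time, and showed that an optimal linear feedback may fail to exist. Time-varying coefficients are considered in \cite{LZT26}. For nonlinear systems, exact realisation without drift is due to Agrachev and Caponigro \cite{AC09} and is applied to transport maps in \cite{CV24}. Approximate realisation with drift is studied in \cite{BP26}. To our knowledge, the infimum of the energy for a general diffeomorphism has not been identified before.
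\item The model for our statements comes from incompressible fluids. Shnirelman \cite{Shn94} proved that, in dimension at least three, Brenier's generalised flows \cite{Bre89} can be approximated, together with their action, by smooth flows with the same end point. He also showed that this fails in dimension two. Lower bounds on the action by the winding of particles, which we use in the plane, go back to that work (see also \cite{GL00}). Our flows are allowed to compress, and the approximating densities are not uniformly bounded. The difficulty here is instead that the control may act in only one direction.
\end{itemize}

\subsection*{The ideas behind the proofs}

We start from the factorisation
$$
\phi=(\phi\circ C^{-1}\circ\phi^{-1})\circ\phi\circ C,
$$
where $C$ gathers the mass near finitely many points while moving each particle very little. The middle factor is realised by a feedback which gives these points prescribed trajectories. This feedback may be very large elsewhere, but it is chosen before $C$, so that very little mass is exposed to its large values. It remains to realise the two outer factors at a small cost, however strongly they distort space.

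Both tasks rest on Proposition \ref{prop:pinned}, which realises diffeomorphisms in a given short time while a given finite set of particles receives no control at all. We write the system as a scalar equation of order $d$ and change the unknown so that these particles become constant solutions. For $d\geq3$ there is a linear equation of order $d$ whose solutions are all periodic and include the constants. The use of a periodic gain is borrowed from \cite{Bro07,AG24}, but here the gain must also leave the chosen particles at rest. Each period realises one map close to the identity, and a change of time fits any number of periods into the given interval.

The outer factors are then handled by a version of Alexander's trick. We shrink each cell of a grid, perform a miniature copy of the desired map, and expand the cells again. The shrinking and the expansion are monotone for two different Gramians at once, and their cost depends only on the size of the cells.

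\subsection*{Plan of the paper}
In \S\ref{sec:pinned} we prove Proposition \ref{prop:pinned}, and in \S\ref{sec:fine} we estimate the cost of the outer factors. Theorems \ref{thm:main} and \ref{thm:density} and Corollary \ref{cor:bb} are proved in \S\ref{sec:bb}, and Theorem \ref{thm:plane} in \S\ref{sec:plane}. Two elementary lemmas are proved in Appendix \ref{app}.

\section{Realising diffeomorphisms while finitely many particles stay at rest}\label{sec:pinned}

\subsection{Reductions and notation}

Let $\Phi'=M\Phi$ with $\Phi(0)=\Id$. The change of variables $x\mapsto\Phi(t)^{-1}x$ replaces $(M,N,\phi)$ by $(0,\Phi^{-1}N,\Phi(T)^{-1}\phi)$. It preserves the controls received by the particles and the compatibility of braids. It also preserves Assumption \ref{asmp}, since $(\Phi^{-1}N)^{(k)}=\Phi^{-1}P_k$. \emph{From now on we therefore assume that $M=0$.}

Until the end of \S\ref{sec:bb} we also suppose that one of the following holds:
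\begin{enumerate}[(a)]
\item $d\geq3$;
\item $d=n=2$ and $N(t)$ is invertible for all $t$.
\end{enumerate}

Intervals are compact and have positive length. An interval $I\subset[0,T]$ is \emph{good} if on each of its subintervals the ranges of the matrices $N(t)$ together span $\R^d$. The rank condition is open in $t$. Hence there is $\tau_0\in(0,T/2)$ such that all subintervals of $[0,\tau_0]$ and of $[T-\tau_0,T]$ are good.

A \emph{feedback on $I$} is a compactly supported map $u:I\times\R^d\to\R^n$ obtained by concatenating in time finitely many smooth maps. The jumps in time will be removed in Proposition \ref{prop:gather}. The flow $X^u_t$ and the control $a_u$ are defined as before, starting from the left end of $I$. We say that $u$ \emph{realises} $\theta$ on a set $L$ if the flow across $I$ equals $\theta$ on $L$. When $L$ is compact, compactness of the support is no restriction: if the trajectories from $L$ exist on $I$, we can cut off $u$ away from them. We do so without further mention.

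For an open set $U\subset\R^d$, let $\GG(U)$ be the group of time-one maps of smooth time-dependent vector fields with compact support in $[0,1]\times U$. By subdividing time, for every $\eta>0$ we can write any $\theta\in\GG(U)$ as
\begin{equation}\label{eq:fragment}
\theta=\theta_m\circ\dots\circ\theta_1,\qquad\theta_j\in\GG(U),\qquad\norm{D\theta_j-\Id}_\infty\leq\eta .
\end{equation}
If the vector field vanishes on a set $Z$ at all times, each $\theta_j$ fixes $Z$ pointwise.

\subsection{Monotone maps}

Let $B:I\to\R^{d\times n}$ be smooth, and suppose that the ranges of the $B(t)$ together span $\R^d$. Fix a smooth $\chi\geq0$, vanishing near the ends of $I$, for which the Gramian $G:=\int_I\chi BB^\top\dd t$ is invertible. The control
\begin{equation}\label{eq:right_inverse}
(\RR_Ih)(t):=\chi(t)B(t)^\top G^{-1}h
\end{equation}
moves the state of $x'=B(t)\alpha$ by the vector $h$. Unless stated otherwise we take $B=N$. The next lemma is Brockett's construction, in the form given in \cite[Theorem 1]{Rag24}.

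\begin{lemma}\label{lem:monotone}
Let $\theta:\R^d\to\R^d$ be smooth, with $\theta-\id$ bounded and
\begin{equation}\label{eq:monotone}
h\cdot G^{-1}D\theta(x)h>0\qquad\text{for all }x\in\R^d,\ h\neq0 .
\end{equation}
Then there is a smooth $u$ on $I\times\R^d$, vanishing near the ends of $I$, such that the flow $X_t$ of $x'=B(t)u(t,x)$ is globally defined, ends at $\theta$, and satisfies
$$u(\cdot,X_\cdot(x))=\RR_I(\theta(x)-x).$$
If $\theta-\id$ has compact support, so does $u$.
\end{lemma}

\begin{proof}
Let $G_t$ be the integral of $\chi BB^\top$ up to time $t$, and set $X_t:=\id+G_tG^{-1}(\theta-\id)$. Suppose that $DX_t(x)h=0$, and put $w:=G^{-1}(D\theta(x)h-h)$. Then $h=-G_tw$ and $D\theta(x)h=(G-G_t)w$. Since $0\leq G_t\leq G$,
$$
h\cdot G^{-1}D\theta(x)h=-w\cdot(G_t-G_tG^{-1}G_t)w\leq0,
$$
and so $h=0$. Thus $X_t$ is a local diffeomorphism. It is proper because $X_t-\id$ is bounded, and hence it is a diffeomorphism of $\R^d$. We take $u(t,\cdot):=\chi(t)B(t)^\top G^{-1}(\theta-\id)\circ X_t^{-1}$.
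\end{proof}

Condition \eqref{eq:monotone} holds whenever $\norm{D\theta-\Id}_\infty$ is small enough in terms of $G$.

\subsection{Keeping a finite set at rest}

The next two lemmas are proved in Appendix \ref{app}. The first one reduces the system to a single input.

\begin{lemma}\label{lem:scalar}
Let $I$ be good. There are an interval $J\subset I$ and a smooth $e:J\to\R^n$ such that, for $b:=Ne$, the vectors $b(t),b'(t),\dots,b^{(d-1)}(t)$ are linearly independent for every $t\in J$.
\end{lemma}

The second one expresses the classical fact that $\R^{d-1}$ contains closed nondegenerate curves when $d\geq3$. It is false for $d=2$.

\begin{lemma}\label{lem:periodic}
Let $d\geq3$. There are smooth $2\pi$-periodic functions $k_1,\dots,k_{d-1}$ such that all solutions of
\begin{equation}\label{eq:periodic}
W^{(d)}=\sum_{j=1}^{d-1}k_j(s)W^{(j)}
\end{equation}
are $2\pi$-periodic.
\end{lemma}

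Equation \eqref{eq:periodic} has no term of order zero, so the constants are among its solutions. We can now prove the main result of this section.

\begin{proposition}\label{prop:pinned}
Let $I$ be good, let $L$ be a closed ball and let $Z\subset L$ be finite and non-empty. There are $\eta>0$ and constants $(A_m)_{m\geq1}$ with the following property. If $\theta_1,\dots,\theta_m$ are diffeomorphisms equal to the identity outside $L$, with $\norm{D\theta_j-\Id}_\infty\leq\eta$, then some feedback $u$ on $I$ realises $\theta_m\circ\dots\circ\theta_1$ on $L$ and satisfies
\begin{equation}\label{eq:pinned}
|a_u(t,x)|\leq A_m\Big(\dist(x,Z)+\max_{j\leq m,\ z\in Z}|\theta_j(z)-z|\Big),\qquad t\in I,\ x\in L .
\end{equation}
\end{proposition}

\begin{proof}
Denote the expression in brackets in \eqref{eq:pinned} by $\delta(x)$. We first consider case (a).

\smallskip
\emph{Step 1: a scalar equation.} This step is the usual reduction to Brunovsk\'y form \cite{Bru70}. Take $J$, $e$ and $b$ from Lemma \ref{lem:scalar}. We use no control outside $J$, and on $J$ we use controls $e(t)v$ with $v\in\R$, so that $x'=b(t)v$. Define $\ell:J\to\R^d$ by
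$$\ell\cdot b^{(j)}=0\quad(j\leq d-2),\qquad\ell\cdot b^{(d-1)}=(-1)^{d-1}.$$
Differentiating, we find that $\ell^{(i)}\cdot b^{(j)}$ equals $0$ if $i+j\leq d-2$ and $(-1)^j$ if $i+j=d-1$. In particular $\ell,\dots,\ell^{(d-1)}$ form a basis at every time. Along a trajectory, $y:=\ell\cdot x$ satisfies
$$
y^{(j)}=\ell^{(j)}\cdot x\quad(j\leq d-1),\qquad y^{(d)}=\ell^{(d)}\cdot x+v .
$$
Thus the jet $\jet y:=(y,y',\dots,y^{(d-1)})$ is a system of coordinates for the state, and smooth trajectories correspond bijectively to smooth functions $y$.

\smallskip
\emph{Step 2: making the chosen particles constant.} The particle at rest at $z\in Z$ corresponds to $y_z:=\ell\cdot z$. For $z\neq z'$ the jet of $y_z-y_{z'}$ never vanishes, so this function has isolated zeros. We shrink $J=[t_0,t_1]$ so that the numbers $y_z(t)$, $z\in Z$, are distinct for each $t\in J$. We extend the velocities $y_z'(t)$ to a compactly supported time-dependent vector field on $\R$, and we let $\kappa_t$ be the inverse of its flow. Then each $\kappa_t$ is a diffeomorphism of $\R$, and $\kappa_t(y_z(t))$ does not depend on $t$.

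Put $w(t):=\kappa_t(y(t))$. For $j\geq1$ the derivative $w^{(j)}$ is the sum of $(\partial_y\kappa_t)(y)\,y^{(j)}$ and a smooth function of $(t,y,\dots,y^{(j-1)})$. Therefore
$$\jet w(t)=\Theta_t(x(t))$$
for a smooth family $(\Theta_t)_{t\in J}$ of diffeomorphisms of $\R^d$, and $v$ is a smooth function of $(t,\jet w,w^{(d)})$. For $z\in Z$ the point $\tilde z:=\Theta_t(z)$ is independent of $t$ and is a multiple of the first basis vector $\mathbf e_1$.

\smallskip
\emph{Step 3: inserting many periods.} Let $q\geq1$ be an integer. Choose an increasing diffeomorphism $\sigma:J\to[0,2\pi q]$ with $\sigma'=1$ near $t_0$ and $t_1$, and write $w=W\circ\sigma$. Then $\jet w(t)=S(t)\,\jet W(\sigma(t))$, where $S(t)$ is an invertible triangular matrix with $S(t)\mathbf e_1=\mathbf e_1$ and $S(t_0)=S(t_1)=\Id$.

Let $R(s)$ be the fundamental matrix of \eqref{eq:periodic}, acting on jets, with $R(0)=\Id$. It is $2\pi$-periodic and $R(s)\mathbf e_1=\mathbf e_1$. The variable $\xi(s):=R(s)^{-1}\jet W(s)$ solves
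\begin{equation}\label{eq:xi}
\xi'=B(s)\tilde v,\qquad\text{where}\quad B(s):=R(s)^{-1}\mathbf e_d,\quad\tilde v:=W^{(d)}-\sum_{j=1}^{d-1}k_jW^{(j)} .
\end{equation}
Altogether, the global change of state
$$\xi=R(\sigma(t))^{-1}S(t)^{-1}\Theta_t(x)$$
and a smooth change of control $v=V_q(t,\xi,\tilde v)$ turn each feedback for \eqref{eq:xi} on $[0,2\pi q]$ into a feedback for $x'=bv$ on $J$. The change of state is $\Theta_{t_0}$ at the initial time and $\Theta_{t_1}$ at the final time, whatever the value of $q$. The particle at rest at $z\in Z$ corresponds to $\xi\equiv\tilde z$ and $\tilde v\equiv0$. Hence
\begin{equation}\label{eq:V}
V_q(t,\tilde z,0)=0,\qquad t\in J,\ z\in Z .
\end{equation}

The vectors $B(s)$, $s\in[0,2\pi]$, span $\R^d$, because the jets of $W$ at $0$ and at $2\pi$ can be prescribed arbitrarily. By Lemma \ref{lem:monotone} and the periodicity of $B$, there are $\eta_0\in(0,1)$ and $A_0>0$, depending only on $d$, with the following property. Every compactly supported diffeomorphism $g$ with $\norm{Dg-\Id}_\infty\leq\eta_0$ is the flow of a smooth feedback for \eqref{eq:xi} across any interval $[2\pi(j-1),2\pi j]$, and the trajectory starting from $\bar\xi$ satisfies
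\begin{equation}\label{eq:one_period}
|\xi(s)-\bar\xi|+|\tilde v(s)|\leq A_0|g(\bar\xi)-\bar\xi| .
\end{equation}

\smallskip
\emph{Step 4: conclusion.} For $j\leq m$ let $g_j:=\Theta_{t_0}\circ\theta_j\circ\Theta_{t_0}^{-1}$. Since $\norm{\theta_j-\id}_\infty\leq\eta\diam L$, we can fix $\eta$, independently of $m$, so that $\norm{Dg_j-\Id}_\infty\leq\eta_0$.

The isotopy $\Theta_t\circ\Theta_{t_0}^{-1}$ fixes each $\tilde z$. We cut off its generator and use \eqref{eq:fragment}. This writes $\Theta_{t_1}\circ\Theta_{t_0}^{-1}$, on $\Theta_{t_0}(L)$, as a composition $g_{m+m_0}\circ\dots\circ g_{m+1}$ of compactly supported diffeomorphisms which fix each $\tilde z$ and satisfy $\norm{Dg_j-\Id}_\infty\leq\eta_0$. These $m_0$ maps do not depend on the $\theta_j$.

Take $q:=m+m_0$ and realise $g_j$ during the $j$-th period. Since the $\theta_j$ preserve $L$, the resulting feedback in the original variables realises $\theta_m\circ\dots\circ\theta_1$ on $L$.

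Let $x\in L$ and let $z\in Z$ be a point nearest to $x$. Put $\xi_0:=\Theta_{t_0}(x)$ and $\xi_j:=g_j(\xi_{j-1})$. Then
\begin{equation}\label{eq:recursion}
|\xi_j-\xi_{j-1}|\leq|\xi_{j-1}-\tilde z|+|g_j(\tilde z)-\tilde z| .
\end{equation}
As $\Theta_{t_0}$ is Lipschitz on $L$, induction and \eqref{eq:one_period} give $|\xi(s)-\tilde z|+|\tilde v(s)|\leq A_m'\delta(x)$ on $[0,2\pi q]$, with $A_m'$ independent of $x$ and of the $\theta_j$. Since $\delta(x)\leq2\diam L$, the pair $(\xi,\tilde v)$ stays in a ball which depends only on $m$. On this ball $V_q$ is Lipschitz, and \eqref{eq:pinned} follows from \eqref{eq:V}.

\smallskip
In case (b) we take $\eta=1/2$ and divide $I$ into $m$ equal parts. On the $j$-th part we follow the isotopy $\id+s(\theta_j-\id)$, $s\in[0,1]$, which is generated by a feedback because $N$ is invertible. The estimate follows from \eqref{eq:recursion} with $\theta_j$ and $z$ in place of $g_j$ and $\tilde z$.
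\end{proof}

\section{The cost of diffeomorphisms with finely divided support}\label{sec:fine}

The constants $A_m$ may grow with $m$, so Proposition \ref{prop:pinned} alone gives no useful bound for maps with large distortion. In this section we obtain a bound which depends only on the size of the pieces of the support.

Given linear coordinates on $\R^d$, a \emph{grid of side $r$} is a translate of the family of open cubes $rk+(-r/2,r/2)^d$, $k\in\Z^d$. The complement of the union of its cubes is the union of its \emph{walls}.

\begin{lemma}\label{lem:grid}
For each good interval $I$ there are linear coordinates on $\R^d$ and a constant $A_I$ with the following property. Let $\theta$ be a finite composition of maps $\theta_Q\in\GG(Q)$, where the $Q$ are cubes of one grid of side $r$. Let $L$ be compact and let $\rho\in\PP(L)$. Then some feedback $u$ on $I$ realises $\theta$ on $L$ and satisfies
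$$\norm{a_u}_{L^p(\dd t\otimes\rho)}\leq A_I\,r .$$
\end{lemma}

\begin{proof}
Divide $I$ into three equal consecutive intervals $I_1,I_2,I_3$, and let $G_1$ and $G_3$ be the Gramians of $I_1$ and $I_3$. We use the coordinates given by a basis which is orthogonal for both of the scalar products $h\cdot G_1^{-1}h'$ and $h\cdot G_3^{-1}h'$. A map whose derivative is diagonal with positive entries in this basis satisfies \eqref{eq:monotone} for both Gramians. After a translation, the centres of the cubes form the set $r\Z^d$.

For $\lambda\in(0,1)$ choose an increasing diffeomorphism $f_\lambda$ of $\R$ such that
$$
f_\lambda(s+r)=f_\lambda(s)+r,\qquad f_\lambda(r/2)=r/2,\qquad f_\lambda(s)=\lambda s\quad\text{for }|s|\leq(1-\lambda)r/2,
$$
and put $F_\lambda(x):=(f_\lambda(x_1),\dots,f_\lambda(x_d))$. This map preserves every closed cube. By Lemma \ref{lem:monotone} we can realise $F_\lambda$ on $I_1$, and $F_\lambda^{-1}$ on $I_3$, with controls bounded by $Ar$. Here $A$ depends on $I$ but not on $\lambda$.

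Let $L'$ be a closed ball containing the closed cubes which meet $L$ and those which occur in $\theta$. Let $Z:=L'\cap\frac r2\Z^d$. For every $s\in\R$ the number $f_\lambda(s)$ converges to a point of $\frac r2\Z$ as $\lambda\to0$. Hence
\begin{equation}\label{eq:collapse}
\lim_{\lambda\to0}\dist(F_\lambda(x),Z)=0\qquad\text{for every }x\in L .
\end{equation}

Take $\eta$ and $A_m$ from Proposition \ref{prop:pinned} for $(I_2,L',Z)$. Applying \eqref{eq:fragment} in each cube, write $\theta=\theta_m\circ\dots\circ\theta_1$, where each $\theta_j$ preserves the cubes, has compact support in the union of those which occur in $\theta$, and satisfies $\norm{D\theta_j-\Id}_\infty\leq\eta$. Set $\theta_j^\lambda:=F_\lambda\circ\theta_j\circ F_\lambda^{-1}$. For small $\lambda$, the map $F_\lambda$ is a homothety of ratio $\lambda$ near the part of the support of $\theta_j$ which lies in any one cube. Therefore
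$$
\norm{D\theta_j^\lambda-\Id}_\infty\leq\eta,\qquad\norm{\theta_j^\lambda-\id}_\infty=\lambda\norm{\theta_j-\id}_\infty .
$$
On $I_2$ we realise $\theta_m^\lambda\circ\dots\circ\theta_1^\lambda=F_\lambda\circ\theta\circ F_\lambda^{-1}$ on $L'$ by Proposition \ref{prop:pinned}. The concatenation of the three feedbacks realises $\theta$ on $L$.

During $I_2$, the particle which started at $x\in L$ receives a control bounded by
$$A_m\Big(\dist(F_\lambda(x),Z)+\lambda\max_j\norm{\theta_j-\id}_\infty\Big).$$
The number $m$ does not depend on $\lambda$. By \eqref{eq:collapse} and dominated convergence, the contribution of $I_2$ to $\norm{a_u}_{L^p(\dd t\otimes\rho)}$ is at most $r$ when $\lambda$ is small.
\end{proof}

\begin{definition}
A diffeomorphism is \emph{$r$-fine in $L$} if it is a finite composition of maps $\theta_i\in\GG(U_i)$, where the $U_i\subset L$ are pairwise disjoint open sets of diameter less than $r$.
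\end{definition}

\begin{proposition}\label{prop:fine}
Let $I$ be good, let $L$ be compact and let $\varepsilon>0$. There is $r>0$ such that, for every $\theta$ which is $r$-fine in $L$ and every $\rho\in\PP(L)$, some feedback $u$ on $I$ realises $\theta$ on $L$ with $\norm{a_u}_{L^p(\dd t\otimes\rho)}\leq\varepsilon$.
\end{proposition}

\begin{proof}
Divide $I$ into consecutive intervals $I_0,\dots,I_d$. Let $\ell_{j,1},\dots,\ell_{j,d}$ be the coordinates given by Lemma \ref{lem:grid} for $I_j$, and fix $r_0>0$ with $r_0\sum_jA_{I_j}\leq\varepsilon$. For $s=(s_0,\dots,s_d)\in\R^{d+1}$, let the $j$-th grid have the walls $\{\ell_{j,i}\in s_j+r_0\Z\}$, $1\leq i\leq d$.

If a point $x$ lies on a wall of each of the $d+1$ grids, then
$$s\in(\ell_{0,i_0}(x),\dots,\ell_{d,i_d}(x))+r_0\Z^{d+1}$$
for some indices $i_0,\dots,i_d$. This confines $s$ to a countable union of affine subspaces of dimension at most $d$. We choose $s$ outside this union. The open cubes of the $d+1$ grids then cover $L$, and we let $r$ be a Lebesgue number of this cover.

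Let $\theta$ be $r$-fine in $L$. Each $U_i$ lies in a cube of one of the grids. The maps $\theta_i$ commute and preserve $L$. We can therefore regroup them as $\theta=\theta^{(d)}\circ\dots\circ\theta^{(0)}$, where $\theta^{(j)}$ satisfies the hypothesis of Lemma \ref{lem:grid} for the $j$-th grid. We apply that lemma on each $I_j$, with the image of $\rho$ under the preceding factors, and concatenate.
\end{proof}

\section{A Benamou--Brenier type formula for smooth flows}\label{sec:bb}

In this section $L$ is a closed ball containing $K$ in its interior, and $0<\tau\leq\tau_0/4$. We first realise $\phi$ with finitely many prescribed trajectories.

\begin{proposition}\label{prop:braid}
Let $(\gamma_i,\alpha_i)_{i\leq k}$ be a compatible braid starting from $x_1,\dots,x_k\in L$. Suppose that the $\alpha_i$ are smooth and vanish outside $[\tau,T-3\tau]$. Then some feedback $v$ on $[\tau,T-2\tau]$ realises $\phi$ on $L$ and satisfies $a_v(\cdot,x_i)=\alpha_i$ for every $i$.
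\end{proposition}

\begin{proof}
Let $\zeta$ be a smooth bump function with $\zeta(0)=1$ and with support so small that $\zeta(\gamma_j(t)-\gamma_i(t))=0$ for all $t$ and $i\neq j$. Let $(Y_t)_{t\in[0,T]}$ be the flow of the feedback $\sum_i\zeta(x-\gamma_i(t))\alpha_i(t)$, so that $Y_t(x_i)=\gamma_i(t)$. We use this feedback on $[\tau,T-3\tau]$, where it realises $Y_T$.

Let $(\phi_t)$ be an isotopy as in the definition of compatibility. Cutting off its generator, we obtain a compactly supported isotopy $(\hat\phi_t)$ with $\hat\phi_t=\phi_t$ on $L$. Choose a smooth homotopy $(h_i(s,t))_{i\leq k}$, $s\in[0,1]$, through tuples of distinct points and with fixed end points, from $(\gamma_i(t))_i$ to $(\phi_t(x_i))_i$. After shrinking the support of $\zeta$, integrate the vector field
$$\sum_i\zeta(x-h_i(s,t))\,\partial_sh_i(s,t)$$
from $s=0$ to $s=1$. This gives diffeomorphisms $\Xi_t$, smooth in $t$ and supported in a fixed compact set, with $\Xi_0=\Xi_T=\id$ and $\Xi_t(\gamma_i(t))=\phi_t(x_i)$.

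The compactly supported isotopy
$$
H_t:=Y_T\circ Y_t^{-1}\circ\Xi_t^{-1}\circ\hat\phi_t\circ Y_T^{-1}
$$
joins $\id$ to $\hat\phi_T\circ Y_T^{-1}$, and it fixes each point of $Z:=\{\phi(x_1),\dots,\phi(x_k)\}$ at all times. We apply Proposition \ref{prop:pinned} on $[T-3\tau,T-2\tau]$, with a ball containing $Y_T(L)$ and the support of this isotopy, to a decomposition \eqref{eq:fragment} of $H_T$ into maps fixing $Z$. By \eqref{eq:pinned}, the points of $Z$ receive no control. The concatenation realises $H_T\circ Y_T=\phi$ on $L$.
\end{proof}

Next we show that, at a small cost, each particle $x$ can be given the control of the particle $C(x)$, without changing its destination.

\begin{proposition}\label{prop:gather}
For every $\varepsilon>0$ there is $r>0$, depending also on $\tau$, $L$ and $\phi$, with the following property. Let $v$ be a feedback on $[\tau,T-2\tau]$ which realises $\phi$ on $L$, and extend $a_v$ by zero to $[0,T]$. Let $C$ be $r$-fine in $L$. Then there is $u\in C_c^\infty([0,T]\times\R^d;\R^n)$ such that $X^u_T=\phi$ on $L$ and
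$$
\left(\int_K\int_0^T|a_u(t,x)-a_v(t,C(x))|^p\,\dd t\,\dd\mu(x)\right)^{1/p}\leq\varepsilon .
$$
\end{proposition}

\begin{proof}
Let $\Lambda$ be the Lipschitz constant of $\phi$ on $L$. The map $E:=\phi\circ C^{-1}\circ\phi^{-1}$ is $\Lambda r$-fine in $\phi(L)$. If $r$ is small, Proposition \ref{prop:fine} provides the following two feedbacks:
\begin{itemize}
\item one on $[0,\tau]$ which realises $C$ on $L$, with norm at most $\varepsilon/3$ for the measure $\mu$;
\item one on $[T-2\tau,T-\tau]$ which realises $E$ on $\phi(L)$, with norm at most $\varepsilon/3$ for the measure $(\phi\circ C)_\sharp\mu$.
\end{itemize}
Placing $v$ between them, we obtain a feedback $\hat u$ on $[0,T-\tau]$. Since $C(L)=L$, its final map $Y$ equals $E\circ\phi\circ C=\phi$ on $L$. It satisfies the required estimate with $2\varepsilon/3$ in place of $\varepsilon$.

It remains to remove the jumps in time. Multiply $\hat u$ by a smooth function $\chi_\delta(t)\in[0,1]$ which vanishes near the switching times and near $T-\tau$, and equals $1$ at distance more than $\delta$ from these times. The product is smooth, and it converges to $\hat u$ in $L^1_tC^2_x$ as $\delta\to0$. Hence the flows converge in $C^1$, uniformly in time, and the controls received by the particles converge in $L^p(\dd t\otimes\mu)$.

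Let $Y^\delta$ be the final map of $\chi_\delta\hat u$. Then $Y\circ(Y^\delta)^{-1}$ is compactly supported and tends to $\id$ in $C^1$. For small $\delta$, Lemma \ref{lem:monotone} realises it on $[T-\tau,T]$ by a smooth compactly supported feedback which vanishes near $T-\tau$ and tends to zero uniformly. The concatenation is the required $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:density}]
\emph{Step 1: regularisation.} Approximate $\alpha$ in $L^p(\dd t\otimes\mu)$ by some $\tilde\alpha\in C_c^\infty((0,T)\times\R^d;\R^n)$, and add to $\tilde\alpha(\cdot,x)$ the correction
$$
\RR_{[0,T]}\Big(\phi(x)-x-\int_0^TN(t)\tilde\alpha(t,x)\,\dd t\Big).
$$
For $\mu$-a.e.\ $x$ the vector in brackets is $\int_0^TN(\alpha-\tilde\alpha)\,\dd t$, so the correction is small in $L^p(\dd t\otimes\mu)$. We may thus assume that $\alpha$ is smooth, steers every $x\in\R^d$ to $\phi(x)$, and vanishes for $t\notin[2\tau,T-4\tau]$, for some $\tau\leq\tau_0/4$.

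Let $r$ be given by Proposition \ref{prop:gather} for this $\tau$ and $\varepsilon$. Using a fine grid whose walls are $\mu$-negligible, choose disjoint open cubes $Q_1,\dots,Q_k\subset L$ of diameter less than $r$, with centres $x_i$, such that $\mu(\bigcup_iQ_i)=1$ and
$$\norm{\alpha(\cdot,x)-\alpha(\cdot,x_i)}_{L^p(0,T)}\leq\varepsilon\qquad\text{for }x\in Q_i.$$

\emph{Step 2: removing collisions.} Let $\bar\gamma_i$ be the trajectory from $x_i$ with control $\alpha(\cdot,x_i)$. For $h_1,\dots,h_k\in\R^d$, the controls
$$
\alpha_i:=\alpha(\cdot,x_i)+\RR_{[\tau,2\tau]}h_i-\RR_{[T-4\tau,T-3\tau]}h_i
$$
still steer $x_i$ to $\phi(x_i)$. Outside $[2\tau,T-4\tau]$ the new trajectories do not collide if the $h_i$ are small, since the $x_i$ are distinct and so are the $\phi(x_i)$. Inside this interval they are $\bar\gamma_i+h_i$. They can collide there only if some $h_i-h_j$ lies on the smooth curve $\bar\gamma_j-\bar\gamma_i$, whose image is Lebesgue negligible. We can therefore choose the $h_i$ so that we obtain a braid and $\norm{\alpha_i-\alpha(\cdot,x_i)}_{L^p(0,T)}\leq\varepsilon$.

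This braid is compatible. Indeed, every orientation preserving diffeomorphism of $\R^d$ is smoothly isotopic to the identity. Moreover, the space of $k$-tuples of distinct points is the complement of finitely many linear subspaces of codimension $d\geq3$, and so it is simply connected. Let $v$ be the feedback given by Proposition \ref{prop:braid}.

\emph{Step 3: gathering the mass.} There are maps $C_l$, each a composition of elements of $\GG(Q_1),\dots,\GG(Q_k)$, such that $C_l(x)\to x_i$ for every $x\in Q_i$. To obtain them, flow for time $l$ along the field $x_i-x$, multiplied by a cut-off in $Q_i$ which equals $1$ on the concentric cube of relative size $1-1/l$. The function $a_v$ is bounded, and it is continuous in $x$. By dominated convergence,
$$
\sum_i\int_{Q_i}\int_0^T|a_v(t,C_l(x))-\alpha_i(t)|^p\,\dd t\,\dd\mu(x)\leq\varepsilon^p
$$
for large $l$. Proposition \ref{prop:gather} with $C=C_l$ gives a smooth $u$ with $X^u_T=\phi$ on $K$ and $\norm{a_u-\alpha}_{L^p(\dd t\otimes\mu)}\leq4\varepsilon$. Since $\varepsilon$ is arbitrary, the theorem follows.
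\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $X^u_T=\phi$ on $K$, then $a_u(\cdot,x)$ steers $x$ to $\phi(x)$ for every $x\in K$. This gives the inequality $\geq$.

For the converse, let $\alpha^*(\cdot,x)$ be the control of least $L^p$ norm from $x$ to $\phi(x)$. It is obtained by subtracting from $\RR_{[0,T]}(\phi(x)-x)$ its nearest point in the closed subspace $\{\alpha:\int_0^TN\alpha\,\dd t=0\}$. Since $L^p$ is uniformly convex, it depends continuously on $x$ (see \cite{EJM25} for finer properties). We conclude by applying Theorem \ref{thm:density} to $\alpha^*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bb}]
Every admissible $u$ gives a plan $(\id,X^u_T)_\sharp\mu$ whose cost is at most the energy of $u$. This proves the inequality $\leq$. The function $c_p$ is continuous, by the argument in the preceding proof. By Theorem \ref{thm:main}, it therefore suffices to show that every $\pi\in\Pi(\mu,\nu)$ is a narrow limit of plans $(\id,\phi_l)_\sharp\mu\in\Pi(\mu,\nu)$, with $\phi_l$ orientation preserving diffeomorphisms of $\R^d$.

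We use the following result of \cite{BG03}. If $d\geq2$, every probability measure on $(0,1)^d\times(0,1)^d$ whose marginals are the Lebesgue measure $\mathcal L$ is a narrow limit of plans $(\id,h_l)_\sharp\mathcal L$, where the $h_l$ are volume preserving diffeomorphisms with compact support in $(0,1)^d$.

Write $\Omega_i=g_i(\overline B)$, where $B$ is the open unit ball and $g_0,g_1$ are orientation preserving. Let $f_0,f_1$ be the densities of $(g_0^{-1})_\sharp\mu$ and $(g_1^{-1})_\sharp\nu$. Following Moser \cite{Mos65}, solve $\Delta w=f_0-f_1$ in $B$ with zero Neumann data, and extend the field $\nabla w/((1-t)f_0+tf_1)$ to a smooth compactly supported field on $\R^d$. Its time-one map $g$ preserves $\overline B$ and sends $f_0$ to $f_1$. Let $\Psi:B\to(0,1)^d$ be the Knothe--Rosenblatt map of $f_0$. It is a smooth diffeomorphism which sends $f_0$ to $\mathcal L$.

Apply the quoted result to the image of $\pi$ under $(\Psi\circ g_0^{-1})\times(\Psi\circ g^{-1}\circ g_1^{-1})$. The maps $\Psi^{-1}\circ h_l\circ\Psi$ extend by the identity to $\R^d$, and
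$$\phi_l:=g_1\circ g\circ(\Psi^{-1}\circ h_l\circ\Psi)\circ g_0^{-1}$$
have the required properties.
\end{proof}

\begin{remark}\label{rem:nonlinear}
Theorem \ref{thm:density} also holds for $\gamma'=M\gamma+N(f(t,\gamma)+\alpha)$ when $f$ is smooth and globally Lipschitz. Apply it to the total control $f(t,\gamma)+\alpha$, subtract $f$ from the resulting feedback, and cut off. Convergence of the total controls implies convergence of the trajectories in $L^p(\mu;C([0,T];\R^d))$, and hence of the values of $f$. This covers the kinetic systems $q''=f(t,q,q')+\alpha$ with $q\in\R^n$ and $n\geq2$.
\end{remark}

\begin{remark}\label{rem:initial}
The rank condition at $t=T$ alone does not suffice for Theorem \ref{thm:main}. Take $d=3$, $p=2$, $T=1$, $M=0$ and $N=\operatorname{diag}(1,\omega,\omega)$, where $\omega$ is smooth, vanishes on $[0,3/4]$ and satisfies $\omega(1)>0$. Let $\mu$ be uniform on the unit ball and $\phi(x)=(-x_1,-x_2,x_3)$.

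If the conclusion held, then by Pythagoras' theorem the controls $a_u$ of a minimising sequence would converge in $L^2(\dd t\otimes\mu)$ to the optimal controls, whose first component is $-2x_1$. The first component of $X^u_{3/4}$ would then converge in $L^2(\mu)$ to $-x_1/2$. This is impossible: up to time $3/4$ the flow preserves each line parallel to $\mathbf e_1$, so this component is increasing in $x_1$.
\end{remark}

\section{The planar case}\label{sec:plane}

We keep the normalisation $M=0$. The first part of Theorem \ref{thm:plane} is an adaptation of Shnirelman's winding argument.

\begin{proof}[Proof of Theorem \ref{thm:plane}(i)]
Identify $\R^2$ with $\mathbb C$. For $0<\delta<1/4$ let $\phi^\delta(x):=e^{i\omega(|x|)}x$, where $\omega$ is smooth, equals $2\pi$ on $[0,1/2]$ and vanishes on $[1/2+\delta,\infty)$. By \eqref{eq:right_inverse} we have $c_p(x,y)\leq A|x-y|^p$. Since $\phi^\delta$ moves only the points of an annulus of width $\delta$, its static cost is $O(\delta)$.

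Suppose that $X^u_T=\phi^\delta$ on $K$. For distinct $x,x'\in K$, let $W(x,x')$ be the total increment of the argument of $X^u_t(x)-X^u_t(x')$ over $[0,T]$. Let $W_0$ be the same quantity for the isotopy $e^{i\omega(|x|)t/T}x$. The function $W-W_0$ is continuous and takes values in $2\pi\Z$. The space of pairs of distinct points of $K$ is connected, so $W-W_0$ is constant.

Now $W_0=2\pi$ for pairs in $E_1:=\{|x|\leq1/2\}$, and $W_0=0$ for pairs in $E_2:=\{3/4\leq|x|\leq1\}$. Hence, for $E=E_1$ or $E=E_2$, we have $|W|\geq2\pi$ for all pairs in $E$. For each such pair there is a time at which $X^u_t(x)-X^u_t(x')$ is a negative multiple of $x-x'$. At this time
$$
|x-x'|\leq|X^u_t(x)-x|+|X^u_t(x')-x'|\leq A'\big(\norm{a_u(\cdot,x)}_{L^p(0,T)}+\norm{a_u(\cdot,x')}_{L^p(0,T)}\big),
$$
where $A':=T^{1-1/p}\norm{N}_\infty$. Raising to the power $p$ and integrating over $E\times E$, we find
$$
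\Sm_p(\phi^\delta,\mu)\geq(2A')^{-p}\min_{j=1,2}\int_{E_j\times E_j}|x-x'|^p\,\dd\mu(x)\,\dd\mu(x').
$$
The right-hand side is positive and independent of $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plane}(ii)]
We are in case (b), so Propositions \ref{prop:braid} and \ref{prop:gather} apply. If the starting points of a compatible braid are moved slightly, we can correct its controls by means of \eqref{eq:right_inverse} and obtain a nearby braid, which is still compatible. Hence $c^\phi_{p,k}$ is upper semicontinuous on the set of tuples of distinct points. This set has full $\mu^{\otimes k}$-measure, and so $e_k:=\int c^\phi_{p,k}\,\dd\mu^{\otimes k}$ is well defined.

\smallskip
\emph{Step 1: $e_k\leq\Sm_p(\phi,\mu)$.} Let $X^u_T=\phi$ on $K$. The map $g:=(X^u_T)^{-1}\circ\phi$ is the identity on $K$. If $o$ is the centre of $K$, then
$$g_s(x):=o+s^{-1}\big(g(o+s(x-o))-o\big),\qquad g_0:=\id,$$
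is a smooth isotopy from $\id$ to $g$ which fixes $K$ pointwise. The isotopy $X^u_t\circ g_{t/T}$ joins $\id$ to $\phi$ and agrees with $X^u_t$ on $K$. Thus any $k$ distinct trajectories of $u$ starting in $K$ form a compatible braid. Integrating its mean energy against $\mu^{\otimes k}$ gives the claim.

\smallskip
\emph{Step 2: choice of a braid.} It remains to prove that $\Sm_p(\phi,\mu)\leq e:=\liminf_ke_k$, and we may assume that $e<\infty$. Fix $\varepsilon>0$. The energy of a curve is $\int|N(t)^{-1}\gamma'(t)|^p\dd t$. By uniform continuity of $N$ and $N^{-1}$, there is $\tau\leq\tau_0/4$ such that the affine reparametrisation from $[0,T]$ to $[\tau,T-3\tau]$ multiplies the energy of every curve by at most $1+\varepsilon$. Take $r$ from Proposition \ref{prop:gather}. Choose finitely many disjoint open squares $Q\subset L$, of diameter less than $r$ and of positive measure, which together carry $\mu$.

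Let $x_1,\dots,x_k$ be independent with law $\mu$, and let $k_Q$ be the number of these points in $Q$. Almost surely they are distinct and lie in the squares. By the law of large numbers, with probability tending to one,
\begin{equation}\label{eq:counts}
k\mu(Q)\leq(1+\varepsilon)k_Q\qquad\text{for every }Q .
\end{equation}
By Markov's inequality, $c^\phi_{p,k}(x_1,\dots,x_k)<e+\varepsilon$ with probability at least $1-e_k/(e+\varepsilon)$. This is bounded away from zero along a subsequence. We can therefore fix $k$ and a configuration with all these properties.

Choose a compatible braid from this configuration with mean energy less than $e+\varepsilon$, and reparametrise it to $[\tau,T-3\tau]$. Approximate its controls in $L^p$ by smooth controls supported in this interval, restoring the end points by \eqref{eq:right_inverse}. The trajectories change by a uniformly small amount. We obtain a compatible braid with smooth controls $\alpha_i$ and
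$$\frac1k\sum_i\norm{\alpha_i}^p_{L^p(0,T)}\leq(1+\varepsilon)(e+\varepsilon).$$
Let $v$ be the feedback given by Proposition \ref{prop:braid}.

\smallskip
\emph{Step 3: distributing the mass among the strands.} For $x_i\in Q$ put $m_i:=\mu(Q)/k_Q$. By \eqref{eq:counts}, $m_i\leq(1+\varepsilon)/k$. We claim that there are maps $C_l$, each a composition of elements of the groups $\GG(Q)$, such that $(C_l)_\sharp\mu\to\sum_im_i\delta_{x_i}$ narrowly.

Since $\mu$ has no atoms, all but $1/l$ of the mass of $Q$ lies in finitely many disjoint closed squares contained in $Q$, each of mass less than $1/l$. Assign these small squares to the points $x_i\in Q$ so that $x_i$ receives a total mass $m_i+O(1/l)$. The group $\GG(Q)$ acts transitively on tuples of distinct points of $Q$. Hence some element of it sends the centre of each small square to a point at distance less than $1/l$ from the assigned $x_i$. We precede this map by sufficiently strong contractions of the small squares towards their centres, supported in disjoint neighbourhoods of these squares in $Q$. This proves the claim.

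The function $x\mapsto\norm{a_v(\cdot,x)}^p_{L^p(0,T)}$ is bounded and continuous. Consequently
$$
\lim_{l\to\infty}\int_K\int_0^T|a_v(t,C_l(x))|^p\,\dd t\,\dd\mu(x)=\sum_im_i\norm{\alpha_i}_{L^p(0,T)}^p\leq(1+\varepsilon)^2(e+\varepsilon).
$$
Each $C_l$ is $r$-fine in $L$, so Proposition \ref{prop:gather} yields
$$\Sm_p(\phi,\mu)^{1/p}\leq\varepsilon+\big((1+\varepsilon)^2(e+\varepsilon)\big)^{1/p}.$$
Letting $\varepsilon\to0$ and recalling Step 1, we obtain $\limsup_ke_k\leq\Sm_p(\phi,\mu)\leq\liminf_ke_k$.
\end{proof}

\appendix

\section{Proofs of two auxiliary lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:scalar}]
Let $I'\subset I$ be an interval with rational ends. Since $I$ is good, there are times $s_1,\dots,s_d\in I'$ and vectors $a_1,\dots,a_d\in\R^n$ such that the $N(s_i)a_i$ form a basis. By continuity the times can be taken distinct. Hence
$$e\mapsto\det\big(N(s_1)e(s_1),\dots,N(s_d)e(s_d)\big)$$
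is a non-zero continuous polynomial on the Fr\'echet space $C^\infty(I;\R^n)$, and it is non-zero on an open dense set. By Baire's theorem there is $e$ such that the values of $b=Ne$ span $\R^d$ on every subinterval of $I$.

Let $q\geq1$ be the largest integer such that $b,\dots,b^{(q-1)}$ are independent at some time. They are then independent on some interval $J\subset I$, and on $J$ the vector $b^{(q)}$ is a combination of them with smooth coefficients. If $h$ is orthogonal to $b,\dots,b^{(q-1)}$ at one time of $J$, then $h\cdot b$ solves a linear equation of order $q$ with zero data, and so it vanishes on $J$. This forces $h=0$. Thus $q=d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:periodic}]
It suffices to find, for each $q\geq2$, a family of $q$ trigonometric polynomials with zero mean whose Wronskian never vanishes. Indeed, for $q=d-1$ such a family is a fundamental system of an equation $V^{(d-1)}=\sum_{j=1}^{d-1}k_jV^{(j-1)}$ with smooth periodic coefficients. If $W$ solves \eqref{eq:periodic}, then $W'$ is periodic with zero mean, and so $W$ is periodic.

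For $q=2$ we take $\cos s$ and $\sin s$. For $q=3$ we take
$$\cos s+\cos2s,\qquad\sin2s-\sin s,\qquad\cos3s,$$
whose Wronskian is $-9-2\cos3s-2\cos^23s<0$.

Finally, given such a family of $q$ functions with Wronskian $\mathcal W$, append $\cos\omega s$ and $\sin\omega s$ for a large integer $\omega$. Expanding along these two columns, we see that the new Wronskian is $\omega^{2q+1}\mathcal W+O(\omega^{2q})$, uniformly in $s$. It therefore never vanishes, and the result follows by induction from $q$ to $q+2$.
\end{proof}

\end{document}
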